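# How Much Faster can Being Taught be than Asking Questions? The Case of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the Rivest–Yin separation between teacher-directed and self-directed learning can be pushed when the concept class is combinatorially simple. The learner uses polynomial time in each stage on a domain of size $N=2^n$. The class is efficiently evaluable, and mistakes are averaged over a random index for the target. We show that if the class induces $O(m^d)$ labelings on any $m$ instances, in particular if its VC dimension is $d$, then a randomized self-directed learner makes at most $N^{1-1/d}\,\mathrm{poly}(n)$ mistakes. Assuming one-way functions that are essentially as hard as exhaustive search, we construct classes with $O(m^d)$ labelings that force $N^{1-1/d-\varepsilon}$ mistakes and yet can be taught with $d+1$ examples. For $d=2$ our class has VC dimension two, so three examples from a teacher replace nearly $\sqrt N$ mistakes, and this exponent is optimal. Any exponentially hard one-way function gives $N^{1-\varepsilon}$ mistakes with constant VC dimension and constantly many teaching examples. Exponential hardness of circuit satisfiability is necessary even for a superpolynomial gap of this kind.

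## 1 Introduction

In this paper, we ask how many mistakes a teacher can save an efficient learner on a simple concept class. We compare two on-line models of Goldman, Rivest, and Schapire [10]:

- teacher-directed learning, in which someone who knows the target orders the instances, and
- self-directed learning, in which the learner orders them.

Assuming one-way functions, Rivest and Yin [20] constructed a class over $\{0,1\}^n$ that is taught with $n$ examples but forces superpolynomially many mistakes on every efficient self-directed learner. They bounded its Vapnik–Chervonenkis (VC) dimension by $n$. They concluded that self-directed mistakes can far exceed the VC dimension, which addressed a question of Goldman and Sloan [11].

Ben-David, Eiron, and Kushilevitz [2, 3] showed that, even with unlimited time, the self-directed cost can be arbitrarily larger than the VC dimension or the cost of teaching. Devulapalli and Hanneke [8] later characterized that cost exactly. Such information-theoretic gaps are necessarily small, since the halving algorithm [18] makes $O(dn)$ mistakes at VC dimension $d$. Computational lower bounds at VC dimension one are known when examples come from a distribution or an adversary; see Blanc, Koch, Strassle, and Tan [5]. We know of no earlier superpolynomial lower bound for self-directed learning of an efficiently samplable class of bounded VC dimension.

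There is an obstacle that is special to this model. Correct predictions are free, and every stage brings more computing time. A learner that finds many predictable instances can therefore accumulate exponential time and attack the cryptography. Rivest and Yin prevent this by making the whole concept look random, which is impossible at bounded VC dimension.

We determine how much this accumulated time is worth. Say that a class has *growth degree* $d$ if it induces $O(m^d)$ labelings on any $m$ instances. We prove two bounds for efficiently evaluable classes with a random target, on a domain of size $N=2^n$.

- If circuits with $k$ inputs can be satisfied in time $2^{\sigma k}$, up to polynomial factors, then growth degree $d$ allows learning with $N^{\max(0,\,1-1/(\sigma d))}\,\mathrm{poly}(n)$ expected mistakes. The case $\sigma=1$ needs no assumption.
- If some one-way function on $k$ bits resists time $2^{\gamma k}$, in the sense of §3, then for each $d>1/\gamma$ some class of growth degree $d$ forces $N^{1-1/(\gamma d)-\varepsilon}$ mistakes. This class is taught with a constant number of examples.

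The exponents meet if $\gamma$ can be taken arbitrarily close to $1$. Under that assumption we also find the first VC dimension at which the gap appears. Dimension one costs polynomially many mistakes, while dimension two can cost $N^{1/2-\varepsilon}$. Our class of dimension two is taught with three examples, and a learner with unlimited time makes at most two mistakes on it in any order. For larger $d$ the exponent is exact in terms of the growth degree. In terms of the VC dimension, our bounds differ by a shift of three in $d$, and the hard classes use a short advice string.

Rivest and Yin also asked whether cryptosystems can be built from classes that are easy to teach and hard to learn. We give an oracle relative to which such a class exists, with bounded VC dimension and an exponential average-case gap, although one-way functions do not.

Several ingredients are borrowed. The learner combines reweighting [7, 9, 22] with Occam's razor [6]. Arbitrary subsets of the lines of a finite geometry, and related set systems, were used in [1, 4] to obtain classes of small VC dimension and large sign rank; the exponent $1-1/d$ appears there too [1]. Our generator adapts the conditionally secure generator of Liu and Pass [19] so that the hardness exponent is preserved.

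We fix the models in §2 and the cryptographic tools in §3. The upper bound is in §4 and the construction is in §5. We draw consequences and give the oracle in §6, and we list open problems in §7.

## 2 The learning models

The instance domain is $X_n=\{0,1\}^n$, and $N=2^n$. Logarithms are binary, constants in exponents are rational, and $n$ is sufficiently large.

A concept class $\mathcal C=\{\mathcal C_n\}$ is *indexed* if there are

- a polynomially bounded, efficiently computable length $\ell=\ell(n)$,
- a polynomial-time algorithm computing a bit $c_s(x)$ for all $s\in\{0,1\}^\ell$ and $x\in X_n$, and
- a set $I_n$ of *valid* indices, containing at least half of $\{0,1\}^\ell$,

such that $\mathcal C_n=\{c_s:s\in I_n\}$. Validity need not be efficiently decidable. The class of [20] is indexed, with $\ell=n$ and every index valid.

The class has *growth degree* $d\ge1$ if, for a constant $C$, each $\mathcal C_n$ induces at most $Cm^d$ labelings on every set of $m\ge1$ instances. VC dimension at most $d$ implies growth degree $d$ by Sauer's lemma [21]. Conversely, growth degree $d$ implies bounded VC dimension.

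### The self-directed learning model

In each of $N$ stages, the learner selects a new instance, predicts its label, and is told the truth. An *efficient learner* is a probabilistic random-access machine that takes $\mathrm{poly}(n)$ time per stage and keeps its memory between stages. As in [20], there is no separate bound on memory.

Let $avgM_S(\mathcal C_n,A)$ be the expected number of mistakes of $A$ on $c_s$, for $s$ uniform in $I_n$. A lower bound on this quantity for all $A$ is also a lower bound on the worst-case measure $optM_S$ of [20]. The proof in [20] likewise uses a random index.

We sometimes run a learner on a function outside its class. We then enforce its time bound and replace any illegal selection by the first unused instance. The whole run takes time $N\,\mathrm{poly}(n)$.

### The teacher-directed learning model

An indexed class is *taught with $t$ examples* if there are two polynomial-time algorithms as follows. The teacher maps each valid $s$ to at most $t$ positive examples of $c_s$ that fit no other concept of $\mathcal C_n$. The student evaluates $c_s$ given only these examples.

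Any learner that stays consistent along the teacher's sequence then makes at most $t$ mistakes. An efficient such learner exists: it predicts positive on the teaching examples and then runs the student. Thus $optM_T(\mathcal C_n)\le t$ in the sense of [20, Theorem 3].

## 3 Some background in cryptography

A *$(T,S)$-program* is a probabilistic random-access program with running time at most $T$ and description length at most $S$. We write $U$ for a uniform string of the appropriate length.

Let $0<\gamma<1$. A polynomial-time function $f$ is *$\gamma$-hard* if, for some $\delta>0$ and all large $k$, no $(2^{\gamma k},2^{\delta k})$-program finds a preimage of $f(x)$ with probability at least $2^{-\delta k}$, where $x$ is uniform in $\{0,1\}^k$. Existence for some $\gamma$ is the usual assumption of exponentially hard one-way functions. Existence for every $\gamma<1$ says that the exponent of exhaustive search cannot in general be improved.

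We use two known results.

**Theorem 1** [12, 15] *If a $\gamma$-hard function exists for some $\gamma$, then there are a polynomial $\lambda=\lambda(n)\ge n^2$ and polynomial-time functions $F_w:\{0,1\}^n\to\{0,1\}$, $w\in\{0,1\}^\lambda$, with the following property. No circuit of size $2^{n^2}$ distinguishes the truth table of $F_w$, for uniform $w$, from a uniform truth table with advantage $2^{-n^2}$.*

This is the standard construction with a polynomially enlarged key. A $\gamma$-hard function resists circuits of size $2^{\Omega(k)}$, so [15] gives a generator of security $2^{\lambda^{\Omega(1)}}$. The hybrid argument of [12] loses a factor $2^{O(n)}$.

**Theorem 2** [14] *Fix a constant $0<\theta<1$. For every $\epsilon>0$, the following maps exist and are computable in time polynomial in their input length.*

*(a) For $\kappa\le\lambda$, a map $\Gamma:\{0,1\}^\lambda\times\{0,1\}^r\to\{0,1\}^{(1+\theta)\kappa+O(r)}$ with $r=O(\log(\lambda/\epsilon))$, such that $|\Gamma(S\times\{0,1\}^r)|\ge(1-\epsilon)2^r|S|$ whenever $|S|\le2^\kappa$.*

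*(b) For $h\le k$, an extractor $E:\{0,1\}^k\times\{0,1\}^{O(\log(k/\epsilon))}\to\{0,1\}^{\lfloor(1-\theta)h\rfloor}$, such that $E(X,U)$ is within statistical distance $\epsilon$ of uniform whenever $X$ has min-entropy at least $h$.*

The keys of Theorem 1 are far too long for us, because a class of growth degree $d$ has only $O(N^d)$ concepts. The next lemma produces them from short seeds with an arbitrarily small loss in the exponent. Its output need not be pseudorandom.

**Lemma 3** *Suppose a $\gamma$-hard function exists and $0<\gamma'<\gamma$. Let $\kappa=\lceil\rho_0n\rceil$ for a constant $\rho_0>0$, and let $\lambda\ge\kappa$ be polynomial in $n$. There is a polynomial-time map $G:\{0,1\}^\kappa\to\{0,1\}^\lambda$ such that every sequence of $(2^{\gamma'\kappa},\mathrm{poly}(n))$-programs $D$ with $\Pr[D(U)=1]\ge1/2$ satisfies*
$$\Pr[D(G(U))=1]\ge2^{-O(\log^2n)}.$$

The proof is given in the appendix.

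## 4 The power of asking questions

For $0<\sigma\le1$, let $\mathrm{SAT}(\sigma)$ be the following statement. Some probabilistic algorithm, given a satisfiable circuit with $k$ inputs and size $S$, finds a satisfying assignment with probability at least $2/3$ in time $2^{\sigma k}\mathrm{poly}(S)$. Exhaustive search shows that $\mathrm{SAT}(1)$ is true.

Fix an indexed class and put $R=4n+1$. A *vote* is the majority of $R$ functions $c_{s'}$, whose indices need not be valid. We begin with a lemma whose point is that the sample size and the search time are added rather than multiplied.

**Lemma 4** *Assume $\mathrm{SAT}(\sigma)$. Given $m\le N$ labeled examples and an integer $k=O(n)$, one can in time $(m+2^{\sigma k})\,\mathrm{poly}(n)$ either output a vote that fits them all or report failure. If at least a $2^{-k}$ fraction of all indices fit the examples, the failure probability is at most $1/N$.*

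**Proof.** First consider a subsample of polynomial size. Choose a random affine map $\{0,1\}^{k+2}\to\{0,1\}^\ell$. Run the satisfiability algorithm on the circuit that tests whether the image of its input fits the subsample.

The images are uniform and pairwise independent. Under the density assumption, at least four of them fit in expectation, so by Chebyshev's inequality one fits with probability at least $3/4$. A trial thus succeeds with probability at least $1/2$, and $3n$ trials all fail with probability at most $N^{-3}$.

Now give each of the $m$ examples weight one and perform $R$ rounds. In each round, draw $8(\ell+3n)$ examples independently in proportion to their weights, and find an index $s'$ that fits them. Then double the weight of every example on which $c_{s'}$ errs. At the end, output the majority of the $R$ functions if it fits all the examples.

In one round, the probability that some index of weighted error above $1/8$ fits the subsample is at most $2^\ell e^{-\ell-3n}\le N^{-3}$. So, except with probability $2RN^{-3}\le1/N$, every round finds an index of weighted error at most $1/8$. The final total weight is then at most $m(9/8)^R$. This is less than $2^{R/2}$, because $(8\sqrt2/9)^4>2$. Hence no example was doubled in half of the rounds, and the majority fits. □

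**Theorem 5** *Assume $\mathrm{SAT}(\sigma)$, and let $\beta=\min(1,1/(\sigma d))$. Every indexed class of growth degree $d$ has an efficient learner $A$ with*
$$avgM_S(\mathcal C_n,A)=O(\ell n^3N^{1-\beta}).$$
*In particular, $O(\ell n^3N^{1-1/d})$ is achievable unconditionally.*

**Proof.** The learner selects instances in a uniformly random order, using a shuffle whose changed entries are stored in a search tree. Each random draw, here and in Lemma 4, can be made in polynomial time with statistical error $N^{-4}$. This changes the expected number of mistakes by $o(1)$, and we ignore it.

For each power of two $T\le N/4$, the learner computes a hypothesis $h_T$ from the first $T$ examples. It sets $k=\lfloor(\log T)/\sigma\rfloor$ and applies Lemma 4 to the first $m$ examples, for $m=1,2,4,\ldots,T$. Let $m^*$ be the largest $m$ that succeeds, and let $h_T$ be the corresponding vote. If none succeeds, put $m^*=1/2$ and $h_T=0$.

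This takes time $T\,\mathrm{poly}(n)$, which is spread evenly over stages $T+1,\ldots,2T$. The learner predicts with $h_T$ in stages $2T+1,\ldots,4T$. Its first two predictions are arbitrary. Every stage therefore takes polynomial time.

Fix the order, which is independent of the target. The labels of the first $m$ instances partition $I_n$ into at most $Cm^d$ cells. The target lies in a cell of size below $2^{\ell-k}$ with probability at most $2Cm^d2^{-k}$. Since $\min(1,v)\le v^{1/d}$ for $v\ge0$, the call for $m$ fails with probability
$$p_m\le(2C)^{1/d}\,m\,2^{-k/d}+1/N .$$
If $m^*<T$, then the call for $2m^*$ failed. Consequently,
$$\mathbb E[1/m^*]\le\frac1T+\sum_{m=1,2,4,\ldots,T}\frac{2p_m}{m}=O(nT^{-\beta}). \tag{1}$$

Let $\mathrm{err}(h)$ be the fraction of $X_n$ on which $h$ differs from the target, and let $\Lambda=\ell R+2n$. For a fixed target, a vote with error above $\Lambda/m$ fits the first $m$ examples with probability at most $e^{-\Lambda}$. There are at most $2^{\ell R}$ votes and at most $n$ values of $m$. Thus $\mathrm{err}(h_T)\le\Lambda/m^*$ except with probability $1/N$. By (1),
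$$\mathbb E[\mathrm{err}(h_T)]=O(\ell n^2T^{-\beta}).$$

Given the target, the first $T$ instances, and $h_T$, each later instance is uniform over at least $N/2$ points. The $2T$ predictions of $h_T$ therefore contain at most $4T\,\mathbb E[\mathrm{err}(h_T)]$ mistakes in expectation. Summing over the fewer than $n$ values of $T$ proves the theorem. □

## 5 The power of teaching

Throughout this section we assume that a $\gamma$-hard function exists. Each concept will be the graph of a codeword, with one pseudorandom bit attached to every symbol. The codeword is easy to discover, and it determines the attached bits. The difficulty lies in computing them.

Fix a constant $\rho>1/\gamma$ and put $u=\lceil\rho n\rceil$. Let $a=\Omega(n)$ and $b$ satisfy $a+b+1\le n$, and put $M=2^a$. A *$(d,L)$-code*, for constants $d$ and $L$, assigns in polynomial time a symbol $y[x]\in\{0,1\}^b$ to each message $y\in\{0,1\}^u$ and position $x\in\{0,1\}^a$, so that:

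- **(C1)** at most $L$ messages have prescribed symbols at any $d$ distinct positions;
- **(C2)** two distinct messages agree on at most a $2^{-\sqrt n}$ fraction of the positions.

Given such a code, choose $\rho_0$ with $1/\gamma<\rho_0<\rho$, then $\gamma'$ with $1/\rho_0<\gamma'<\gamma$. Put $\kappa=\lceil\rho_0n\rceil$. We build a class $\mathcal C^*$ in three steps.

**Step 1:** Expand a seed $s\in\{0,1\}^\kappa$ to a key $w=G(s)$ for Theorem 1, using Lemma 3.

**Step 2:** For $z\in\{0,1\}^r$, compute the message $y=\Gamma(w,z)$. Here $\Gamma$ comes from Theorem 2(a), with $\epsilon=2^{-\sqrt n}$ and $(1+\theta)\rho_0<\rho$. Then $r=O(\sqrt n)$, and the output can be padded to $u$ bits.

**Step 3:** Let $c_{w,y}$ be the concept whose positive instances are
$$\bigl(x,\;y[x],\;F_w(x)\bigr),\qquad x\in\{0,1\}^a .$$
These triples and the arguments of $F_w$ are padded with zeros to $n$ bits.

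Fix a constant integer $t\ge d$ with $ta\ge\rho n$. Cut the string $sz$ into $t$ blocks of $a-\lceil\log t\rceil$ bits, padding with zeros. This is possible since $\kappa+r=\rho_0n+o(n)$. Prefixing each block with its number gives distinct positions $x_1,\ldots,x_t$, from which $s$ and $z$ can be read.

An index is a triple $(s,z,e)$, where $e$ is one more position. It denotes the concept $c_{w,y}$ above. Order the image of $G$ by nonincreasing probability under a uniform seed. Order the pairs $(w,z)$ with $w$ in this image first by $w$ and then by $z$. An index is *valid* if:

- **(V1)** $(w,z)$ is the first pair that $\Gamma$ maps to $y$;
- **(V2)** $e\notin\{x_1,\ldots,x_t\}$, and no other message agrees with $y$ at all of $x_1,\ldots,x_t,e$.

The next two theorems show that $\mathcal C^*$ is easy to teach and hard to learn.

**Theorem 6** *All but an $O(2^{-\sqrt n})$ fraction of the indices are valid. Any $d$ distinct instances are all positive for at most $L$ concepts of $\mathcal C_n^*$, and $\mathcal C^*$ has growth degree $d$. It is taught with $t+1$ examples, and with $t$ examples if $L=1$.*

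**Proof.** Let $w_1,w_2,\ldots$ be the ordered image of $G$, with probabilities $p_1\ge p_2\ge\cdots$, followed by zeros. Let $q_i$ be the fraction of $z$ for which $(w_i,z)$ satisfies (V1). Each message reached from $w_1,\ldots,w_j$ has exactly one first pair. Theorem 2(a) therefore gives $\sum_{i\le j}q_i\ge(1-\epsilon)j$ for every $j$ up to the size of the image. Hence
$$\sum_ip_iq_i=\sum_j(p_j-p_{j+1})\sum_{i\le j}q_i\ge(1-\epsilon)\sum_j(p_j-p_{j+1})\,j=1-\epsilon .$$
For fixed $(s,z)$, fewer than $L$ other messages agree with $y$ at $x_1,\ldots,x_t$, by (C1). By (C2), a random $e$ violates (V2) with probability at most $L2^{-\sqrt n}+t/M$. This proves the first assertion.

By (V1), valid indices with the same message have the same key, and hence the same concept. So distinct concepts have distinct messages. A concept has just one positive instance at each position, so (C1) gives the assertion about $d$ instances. On any $m$ instances, the number of labelings is therefore at most $\sum_{i<d}\binom mi+L\binom md=O(m^d)$.

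The teacher presents the positive instances at positions $x_1,\ldots,x_t,e$. By (V2) they determine the message, and hence the concept. If $L=1$, the first $t$ already do so. The student reads $s$ and $z$ from the positions and repeats Steps 1–3. □

**Theorem 7** *Every efficient learner $A$, even with polynomial advice, satisfies*
$$avgM_S(\mathcal C_n^*,A)\ge M\cdot2^{-O(\log^2n)}$$
*for all large $n$.*

We first treat a uniform key. The message may reveal $O(n)$ bits about the key, and the next lemma shows that this does no harm.

**Lemma 8** *For uniform $w\in\{0,1\}^\lambda$ and uniform $z$, the learner $A$ makes at least $M/4$ mistakes on $c_{w,\Gamma(w,z)}$ with probability $1-o(1)$.*

**Proof.** Fix a message $y$, and replace $F_w$ in Step 3 by a uniformly random function. For each position $x$, consider the first stage at which $A$ selects $(x,y[x],0)$ or $(x,y[x],1)$. The label at that stage is a fair bit, independent of the past and of the prediction. The number of mistakes in these $M$ stages is thus binomial with parameters $M$ and $1/2$. It is below $M/4$ with probability at most $e^{-M/8}$.

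The whole run can be simulated from the truth table by a probabilistic circuit of size $2^{O(n)}$. By Theorem 1, for fixed $y$ and uniform $w$, the probability of fewer than $M/4$ mistakes on $c_{w,y}$ is at most $e^{-M/8}+2^{-n^2}$. A union bound over the $2^u=2^{O(n)}$ possible values of $\Gamma(w,z)$ finishes the proof. □

**Proof of Theorem 7.** Let $D(w)$ choose $z$, run $A$ on $c_{w,\Gamma(w,z)}$ for all $N$ stages, and accept if $A$ makes at least $M/4$ mistakes. Its description has polynomial length. Its running time is $N\,\mathrm{poly}(n)\le2^{\gamma'\kappa}$, since $\gamma'\rho_0>1$.

By Lemmas 8 and 3, $D$ accepts $G(U)$ with probability at least $2^{-O(\log^2n)}$. Invalid indices account for only $O(2^{-\sqrt n})$ of this probability. So a uniform valid index causes at least $M/4$ mistakes with probability at least $2^{-O(\log^2n)}$. □

It remains to supply codes with many positions.

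**Theorem 9** *Suppose a $\gamma$-hard function exists. Let $d>1/\gamma$ be an integer, let $\alpha=1-1/(\gamma d)$, and let $\varepsilon>0$. There are indexed classes, each taught with a constant number of examples, for which the following bounds hold for every efficient learner and all large $n$.*

*(a) A class of VC dimension at most $d$ with $avgM_S\ge N^{\min(\alpha,1/2)-\varepsilon}$. If $d=2$ and $\gamma>5/6$, three examples suffice.*

*(b) A class of growth degree $d$ with $avgM_S\ge N^{\alpha-\varepsilon}$. If $\gamma d>2$, then $d+1$ examples suffice.*

*(c) A class as in (b) that also has VC dimension at most $d+3$, provided all algorithms are given a fixed advice string of $O(n)$ bits.*

**Proof.** We may assume that $\varepsilon$ is small in terms of $\gamma$ and $d$. Put
$$\rho=1/\gamma+\varepsilon/4,\qquad b=\lceil(1-\alpha+\varepsilon/2)n\rceil,\qquad B=2^b .$$
Since $d\ge2$,
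$$N\le2^u\le B^dN^{-\varepsilon/2}. \tag{2}$$
Each code below has $a=n-b-O(1)$, so the mistake bounds follow from Theorem 7. For this value of $b$, we may use any $t\ge d$ with $t\alpha>1/\gamma$. This allows $t=d$ when $\gamma d>2$, and $t=3$ when $d=2$ and $\gamma>5/6$.

*(a)* If $b<n/2$, increase it to $\lceil n/2\rceil$ and take $t$ to be a sufficiently large constant. This does not occur when $d=2$. Put $a=n-b-1\le b$.

By (2), messages can be identified with distinct polynomials of degree below $d$ over $\mathbb F_B$. Identify positions with distinct field elements, and let $y[x]$ be the value of $y$ at $x$. Two messages agree at fewer than $d$ positions, so this is a $(d,1)$-code. Shattering $d+1$ instances requires two concepts with $d$ common positive instances, which Theorem 6 excludes.

*(b)* We use the norm $\nu(v)=v^{1+B+\cdots+B^{d-1}}$ from $\mathbb F_{B^d}$ to $\mathbb F_B$. Kollár, Rónyai, and Szabó [17, Theorem 3.3] proved a bound on systems of product equations that gives the following. For distinct $x_1,\ldots,x_d\in\mathbb F_{B^d}$ and any $v_1,\ldots,v_d\in\mathbb F_B$, at most $d!$ elements $y$ satisfy $\nu(x_i+y)=v_i$ for all $i$.

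Identify messages with distinct elements of $\mathbb F_{B^d}$, and identify this field with $\mathbb F_B^d$ by a basis. Let $S$ consist of the first $2^{\lfloor(n-b-1)/d\rfloor}$ elements of $\mathbb F_B$; there are enough by (2). Take $S^d$ as the set of positions, and put $y[x]=\nu(x+y)$. Then (C1) holds with $L=d!$.

For $y\ne y'$, the difference $\nu(x+y)-\nu(x+y')$ is a polynomial of degree at most $d$ in the coordinates of $x$. It is nonzero at $x=-y$. By the Schwartz–Zippel lemma, it vanishes on at most a $d/|S|=2^{-\Omega(n)}$ fraction of $S^d$. This gives (C2).

*(c)* Put $a=n-b-1$. Choose a uniformly random polynomial of degree below $J$ over $\mathbb F_{2^{u+n}}$, for a large constant $J$. Encode pairs $(y,x)$ as distinct field elements, and let $y[x]$ be the first $b$ bits of the value at $(y,x)$. The symbols are uniform and $J$-wise independent. We show that each of three bad events has probability $o(1)$. A polynomial avoiding all three is the advice.

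Take $L=\lceil2d/\varepsilon\rceil$. By (2), condition (C1) fails with probability at most $N^d(2^uB^{-d})^{L+1}=o(1)$.

Put $\epsilon=2^{-\sqrt n}$ and $j=2d+1$. Counting $j$-sets of agreements shows that two fixed messages agree at more than $\epsilon M$ positions with probability at most
$$\binom MjB^{-j}\Big/\binom{\lceil\epsilon M\rceil}{j}\le\Bigl(\frac2{\epsilon B}\Bigr)^j .$$
There are at most $B^{2d}$ pairs of messages, so (C2) fails with probability at most $(2/\epsilon)^j/B=o(1)$.

Finally, suppose a set $Y$ of $m=d+4$ instances is shattered. Its instances have distinct positions, because some concept contains all of them. For the subsets $Z\subseteq Y$ with $|Z|>d$, there must then be distinct messages $y_Z$ that have the symbols prescribed by $Z$. The probability that the code contains such a configuration is at most
$$N^m\prod_{|Z|>d}2^uB^{-|Z|}\le B^{\,dm-\sum_{|Z|>d}(|Z|-d)} .$$
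The subsets of size $m-2$ alone contribute $m(m-1)>dm$ to the sum. Hence this probability is $o(1)$. □

### Remarks

The hardness of these classes is entirely computational. A learner with unlimited time can predict negative until it has seen $d$ positive instances, and then run the halving algorithm. It makes at most $d+\log L$ mistakes, even in an adversarial order.

The lower bounds apply to the worst-case measure $optM_S$, but Theorem 5 concerns only a random target. No such upper bound holds for arbitrary classes of small circuits. Indeed, choose one secret key $w_n$ at random for each $n$. The argument of Lemma 8 and the Borel–Cantelli lemma show that, almost surely, every efficient learner without advice makes $\Omega(N)$ expected mistakes on the one-concept class $\{F_{w_n}\}$.

## 6 Discussions

We first put the two bounds together.

**Corollary 10** *Suppose $\gamma$-hard functions exist for every $\gamma<1$. For every integer $d\ge2$ and every $\varepsilon>0$, some indexed class of growth degree $d$ is taught with $d+1$ examples and forces $N^{1-1/d-\varepsilon}$ mistakes on average on every efficient learner. For $d=2$ it can be taken to have VC dimension two. The exponent $1-1/d$ cannot be increased, and every indexed class of VC dimension one is efficiently learnable with polynomially many mistakes on average.*

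**Proof.** Take $\gamma$ close to $1$. Use Theorem 9(a) for $d=2$ and Theorem 9(b) for $d\ge3$. The last sentence is Theorem 5 with $\sigma=1$. □

Under the same assumption, and allowing advice, the optimal exponent at VC dimension $d\ge5$ lies between $1-1/(d-3)$ and $1-1/d$. This follows from Theorem 9(c), since the proof of Theorem 5 is unchanged when the learner receives the advice.

**Corollary 11** *If a $\gamma$-hard function exists for some $\gamma>0$, then for every $\varepsilon>0$ some indexed class of bounded VC dimension is taught with $O(1)$ examples and forces $N^{1-\varepsilon}$ mistakes on average on every efficient learner. Conversely, if an indexed class of VC dimension $d\ge1$ has no efficient learner with polynomial $avgM_S$, then $\mathrm{SAT}(1/d)$ is false.*

**Proof.** Take $d$ large in Theorem 9(b), and take $\sigma=1/d$ in Theorem 5. □

We next ask whether the converse can yield a one-way function rather than a hard satisfiability problem. This is a prerequisite for the cryptosystems sought in [20], since the standard cryptographic tasks imply one-way functions [16]. No relativizing argument can do so. Xiao [23] proved a related oracle separation for PAC learning.

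**Theorem 12** *For every $0<\varepsilon<1$, there is an oracle relative to which both of the following hold for algorithms without advice.*

*(a) Some indexed class of bounded VC dimension is taught with two examples, and every efficient learner has $avgM_S\ge N^{1-\varepsilon}$ for all large $n$.*

*(b) Every polynomial-time function can be inverted on a random input in probabilistic polynomial time, with probability $1-o(1)$.*

**Proof.** For $s,x\in\{0,1\}^{n-1}$, let the entries $W_n(s,x)$ be independent bits, each equal to $1$ with probability $p=N^{-\varepsilon/3}$. The oracle consists of all the matrices $W_n$ and a PSPACE-complete language. For $i\in\{0,1\}$, define
$$c_s(x,i)=\begin{cases}1&\text{if }x=s,\\ W_n(s,x)\oplus i&\text{otherwise.}\end{cases}$$
All indices are valid. The positive examples $(s,0)$ and $(s,1)$ teach $c_s$.

Let $j=\lceil6/\varepsilon\rceil$. The probability that $W_n$ has an all-one submatrix with $j+1$ rows and $j$ columns is at most $N^j(Np^j)^{j+1}\le1/N$. Almost surely this happens for only finitely many $n$. For the other $n$, the rows have $O(m^j)$ patterns on any $m$ columns, and at most $m$ concepts have their exceptional column among these. So the class has growth degree $j$.

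Run a learner for $T=\lceil N^{1-\varepsilon/3}\rceil$ stages on the target $(x,i)\mapsto\varphi(x)\oplus i$, where $\varphi$ is a fresh random row. It visits at least $T/2$ columns. Each first visit is a mistake with conditional probability at least $p$. Thus it makes at least $pT/4$ mistakes, except with probability $e^{-\Omega(pT)}$.

Now choose $s$ uniformly. Except with probability $N^{-\varepsilon/3}\mathrm{poly}(n)$, the run has neither queried row $s$ of $W_n$ nor selected an instance in column $s$. In that case the run is unchanged if we replace row $s$ by $\varphi$ and the target by $c_s$. After this replacement, the oracle and the target have their true joint distribution.

The failure probabilities are summable in $n$. Markov's inequality and the Borel–Cantelli lemma give $avgM_S\ge pT/8\ge N^{1-\varepsilon}$ for all large $n$, almost surely. There are countably many learners, so (a) holds almost surely.

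For (b), let $g$ be computable in polynomial time $\tau=\tau(k)\ge k$ on $k$-bit inputs. The inverter reads every $W_n$ with $n\le(12/\varepsilon)\log\tau$, which takes polynomial time. Let $g'$ be $g$ with all the other matrices replaced by zeros. Using the PSPACE oracle, the inverter samples a preimage under $g'$, within distance $2^{-k}$ of uniform.

Each unread entry equals $1$ with probability at most $\tau^{-4}$. So $g$ and $g'$ differ on an expected fraction at most $k^{-3}$ of the inputs. Almost surely this fraction is at most $1/k$ for all large $k$. For uniform $v$, a uniform $g'$-preimage $v'$ of $g'(v)$ is itself uniform. With probability at least $1-2/k$, the functions agree at both $v$ and $v'$, and then $v'$ is a $g$-preimage of $g(v)$. The inverter thus succeeds with probability at least $1-2/k-2^{-k}$. There are countably many machines $g$, so (b) also holds almost surely. □

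## 7 Open problems

Under the assumption of Corollary 10, we have found the optimal exponent for every integer growth degree and for VC dimensions one and two. At VC dimension three, we know only that it lies between $1/2$ and $2/3$. Raising the lower bound by our method calls for denser set systems whose members can be thinned arbitrarily without shattering four points.

Our class of VC dimension two is taught with three examples. We do not know whether two examples can give the same $N^{1/2-\varepsilon}$ gap at that dimension.

Finally, the learner of Theorem 5 uses randomness and exponential memory. It would be interesting to know whether either can be avoided.

## References

[1] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. In *COLT*, 2016.

[2] S. Ben-David and N. Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33, 1998.

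[3] S. Ben-David, N. Eiron, and E. Kushilevitz. On self-directed learning. In *COLT*, 1995.

[4] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

[5] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[8] P. Devulapalli and S. Hanneke. The dimension of self-directed learning. In *ALT*, 2024.

[9] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[10] S. Goldman, R. Rivest, and R. Schapire. Learning binary relations and total orders. In *FOCS*, 1989.

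[11] S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 14, 1994.

[12] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

[13] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45, 1999.

[14] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56, 2009.

[15] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

[16] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

[17] J. Kollár, L. Rónyai, and T. Szabó. Norm-graphs and bipartite Turán numbers. *Combinatorica*, 16, 1996.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

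[19] Y. Liu and R. Pass. On one-way functions and Kolmogorov complexity. In *FOCS*, 2020.

[20] R. L. Rivest and Y. L. Yin. Being taught can be faster than asking questions. In *COLT*, 1995.

[21] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[22] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

[23] D. Xiao. On basing ZK ≠ BPP on the hardness of PAC learning. In *CCC*, 2009.

## Appendix: Proof of Lemma 3

Following Liu and Pass [19], we guess the number of preimages of $f(x)$, extract randomness from both $x$ and $f(x)$, and append hard-core bits. To preserve the exponent, we keep all auxiliary randomness short and stretch by a constant factor at each step.

We use the following theorem of Guruswami and Sudan [13]. Given $m$ distinct points of $K^2$, where $K$ is a finite field, one can list all polynomials of degree at most $g$ whose graphs contain more than $\sqrt{gm}$ of the points, in time polynomial in $m$ and $|K|$.

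Let $f$ be $\gamma$-hard with constant $\delta$, and fix $\gamma'<\gamma''<\gamma$. We may encode the values of $f$ on $k$-bit inputs as strings of one common length, at least $k$.

**Claim.** *There are $0<\xi<1$ and a polynomial-time map $G_1$, taking $\kappa$ bits to $\lceil(1+\xi)\kappa\rceil$ bits, such that for all large $\kappa$ and every $(2^{\gamma''\kappa},2^{\xi\kappa})$-program $D$,*
$$\Pr[D(G_1(U))=1]\ge\frac{\Pr[D(U)=1]-7\epsilon}{2\kappa^2},\qquad\text{where }\epsilon=2^{-\sqrt\kappa}.$$

**Proof.** Let $\eta>0$ be a small constant, to be fixed below. Put
$$\xi=\eta/5,\qquad h=\lfloor\eta\kappa\rfloor,\qquad k=\kappa-h-\lceil\kappa^{2/3}\rceil,\qquad K=\mathbb F_{2^h}.$$
For $x\in\{0,1\}^k$, let $P_x$ be the polynomial over $K$ whose coefficients are the $h$-bit blocks of $x$. Its degree is at most $g=\lceil2/\eta\rceil$.

The seed of $G_1$ consists of $x\in\{0,1\}^k$, a point $p\in K$, and $\lceil\kappa^{2/3}\rceil$ further bits. These supply an integer $r$ of $\lceil\log(k+1)\rceil$ bits and three independent extractor seeds $z_1,z_2,z_3$, each of length $O(\sqrt\kappa)$.

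If $r>k$, output zeros. Otherwise, take extractors $E_1,E_2,E_3$ from Theorem 2(b), with error $\epsilon$ and $\theta=\eta/4$, for the min-entropies
$$k-r-1-\lceil\log(k+1)\rceil,\qquad r,\qquad\lfloor h/2\rfloor .$$
An extractor for nonpositive min-entropy has empty output. Form the string
$$\bigl(E_1(f(x),z_1),\;E_2(x,z_2),\;p,\;E_3(P_x(p),z_3)\bigr).$$
Its length is at least
$$(1-\theta)(k+h/2)+h-O(\log\kappa)\ge(1+\eta/4-o(1))\kappa .$$
Truncate it to the required length. We view $D$ as a test on the full string that ignores the truncated bits.

For some $r^*\in\{0,\ldots,k\}$, the set
$$Q=\{x:2^{r^*}\le|f^{-1}(f(x))|<2^{r^*+1}\}$$
has at least $2^k/(k+1)$ elements. The event that $r=r^*$ and $x\in Q$ has probability at least $1/(2\kappa^2)$. Condition on this event.

Given $f(x)$, the string $x$ is uniform on a set of size at least $2^{r^*}$. Therefore
$$(f(x),E_2(x,z_2))\ \text{ is within distance }\epsilon\text{ of }\ (f(x),U). \tag{3}$$
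Every value of $f(x)$ has probability at most $2^{r^*+1}(k+1)2^{-k}$. So $V=(E_1(f(x),z_1),E_2(x,z_2))$ is within distance $2\epsilon$ of uniform. It now suffices to prove
$$\Pr[D(V,p,E_3(P_x(p),z_3))=1]\ge\Pr[D(V,p,U)=1]-5\epsilon. \tag{4}$$

Suppose that (4) fails. Write $D_\omega$ for $D$ with its coins fixed to $\omega$, and define
$$\mathcal L(V,\omega,p)=\Bigl\{v\in K:\ \Pr_{z}[D_\omega(V,p,E_3(v,z))=1]<\Pr_U[D_\omega(V,p,U)=1]-\epsilon\Bigr\}.$$
This list has fewer than $2^{\lfloor h/2\rfloor}$ elements. Otherwise, the uniform distribution on it would contradict the extractor property of $E_3$.

Values outside the list lower the acceptance probability by at most $\epsilon$. The failure of (4) thus implies $\Pr[P_x(p)\in\mathcal L(V,\omega,p)]>4\epsilon$. Since $p$ is independent of $(x,V,\omega)$, with probability at least $2\epsilon$ over $(x,V,\omega)$ this membership holds for at least $2\epsilon2^h$ values of $p$.

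Consider the following algorithm on input $(f(x),E_2(x,z_2))$. It draws $z_1$, computes $V$, and draws and stores $\omega$. It computes all the lists exhaustively, using at most $2^{3h}$ runs of $D_\omega$. This gives at most $2^{3h/2}$ points $(p,v)$. It applies the Guruswami–Sudan algorithm to these points and checks each resulting candidate for $x$ by evaluating $f$.

For large $\kappa$ we have $2\epsilon2^h>\sqrt{g\,2^{3h/2}}$. Hence the algorithm finds a preimage of $f(x)$ with probability at least $2\epsilon$. By (3), it still succeeds with probability at least $\epsilon$ when its second input is replaced by a uniform string. With $r^*$ built in, it therefore inverts $f$ on a uniform $k$-bit input with probability at least $\epsilon/(k+1)>2^{-\delta k}$.

Its running time is $2^{\gamma''\kappa+O(\eta\kappa)}$, with an absolute implied constant, and its description length is $O(2^{\xi\kappa})$. Since $k\ge(1-2\eta)\kappa$, a sufficiently small $\eta$ makes it a $(2^{\gamma k},2^{\delta k})$-program. This contradicts the hardness of $f$ and proves the claim. □

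To finish, put $\kappa_0=\kappa$ and $\kappa_{i+1}=\lceil(1+\xi)\kappa_i\rceil$. Let $j=O(\log n)$ be least with $\kappa_j\ge\lambda$. Define $G$ by applying $G_1$ a total of $j$ times and keeping the first $\lambda$ bits.

Given $D$ as in the lemma, let $D_i$ be the test on $\kappa_i$ bits that applies $G_1$ the remaining $j-i$ times, truncates, and runs $D$. Let $\pi_i=\Pr[D_i(U)=1]$, so that $\pi_j\ge1/2$. For $i<j$ and large $n$, the test $D_{i+1}$ is a $(2^{\gamma''\kappa_i},2^{\xi\kappa_i})$-program, and $\kappa\le\kappa_i<\lambda$. The claim gives
$$\pi_i\ge\frac{\pi_{i+1}-7\cdot2^{-\sqrt\kappa}}{2\lambda^2}.$$
The quantity $\frac12(4\lambda^2)^{-j}=2^{-O(\log^2n)}$ exceeds $14\cdot2^{-\sqrt\kappa}$ for large $n$. Downward induction therefore yields $\pi_i\ge\frac12(4\lambda^2)^{i-j}$. In particular,
$$\Pr[D(G(U))=1]=\pi_0\ge2^{-O(\log^2n)}.\qquad\square$$
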